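# A Short Proof of the Ioffe–Schwartzman Theorem on Convex Perturbations of Quadratic Functionals

Claude

*Autonomous unpublished manuscript*

**Abstract**—Let $L$ be a self-adjoint operator with compact resolvent. Let $H$ be a convex function that is coercive on $\operatorname{Ker}L$ and whose quadratic growth stays within the spectral gap of $L$ to the left of zero. Ioffe and Schwartzman showed that $\frac12(Lx\mid x)+H(x)$ then satisfies a weighted PS-condition. We prove this by evaluating the subgradient inequality at two points, and the same argument gives the ordinary PS-condition. We also give a short proof that a critical point exists under these hypotheses.

**Keywords**—Palais-Smale condition, Subgradient inequality, Resonance, Dual action, Critical point.

## 1. INTRODUCTION

This note is concerned with compactness of approximate critical points of

$$f(x)=\frac12(Lx\mid x)+H(x),\tag{1}$$

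where $L$ is self-adjoint, $H$ is convex, and hypotheses (A₁)–(A₄) of Section 2 hold. The main theorem of Ioffe and Schwartzman [1, Theorem 1] says that $f$ satisfies a weighted PS-condition of Cerami's type [2] at every level. It also says that limits of weighted PS-sequences are critical points.

In [1], the theorem is reduced to an a priori bound, Proposition 1, which is stated without proof. We know of no published proof of that bound, so there is no complete text against which to measure ours line by line. The closest complete arguments known to us use Clarke's dual action principle [3,4], notably those of Willem [5] and Mawhin and Willem [6,7]. They establish existence of solutions by way of the dual functional.

Our proof takes place in the original space. The subgradient inequality for $H$ at $x$, evaluated at the point $-Lx/\mu$, controls $Lx$. Evaluated at the origin, it keeps $x$ from escaping along $\operatorname{Ker}L$. The argument needs no conjugate function, no splitting into positive, null and negative subspaces, and no growth or semicontinuity property of $\partial H$. It also makes no use of the weight or of an upper bound on $f$, so our Theorem 1 is stronger than that of [1].

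Both ingredients have classical sources. Lemma 1 is the coercivity estimate for the dual action [4–7], written at a single point. Normalizing an unbounded sequence is customary in resonance problems, and here it produces a direction of recession in the sense of [8, Section 8].

We also reprove the existence theorem [1, Theorem 2], which is obtained there by nonsmooth minimax methods and Galerkin approximation. For this part we use Clarke's principle, without the regularization of $H$ and the passage to the limit employed in [7, Chapter 3]. Finally, Theorem 3 extends the compactness assertion of [1, Theorem 5] to bounded perturbations whose local Lipschitz constant tends to zero at infinity at any rate. We do not treat multiplicity, or existence for nonconvex $H$.

## 2. PRELIMINARIES

The function $H:X\to\mathbb R$ and the operator $L$ are subject to the hypotheses of [1].

(A₁) $L$ is a densely defined self-adjoint operator in a real separable Hilbert space $X$.

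(A₂) $L$ has purely discrete spectrum $\sigma(L)$, with eigenvalues of finite multiplicity.

(A₃) For some $\mu>0$, the interval $[-\mu,0)$ does not meet $\sigma(L)$, and $\limsup_{\|x\|\to\infty}|H(x)|/\|x\|^2<\mu/2$.

(A₄) $H(x)\to\infty$ as $\|x\|\to\infty$ within $\operatorname{Ker}L$.

Let $\partial H$ be Clarke's generalized gradient, and for $x\in\operatorname{dom}L$ put

$$\rho(x)=\operatorname{dist}(0,Lx+\partial H(x)).$$

A point $x\in\operatorname{dom}L$ is *critical* if $0\in Lx+\partial H(x)$. Until Section 5, $H$ is convex. We record three routine consequences of the hypotheses.

**(a)** There are $\varepsilon\in(0,\mu/2)$ and $C$ such that

$$H(z)\le\left(\frac\mu2-\varepsilon\right)\|z\|^2+C,\qquad\forall\,z\in X.\tag{2}$$

Indeed, (A₃) gives this for $\|z\|\ge R$ with $R$ large, and convexity carries the upper bound from the sphere of radius $R$ to the ball.

A convex function that is locally bounded above is locally Lipschitz, and its generalized gradient is the usual, nonempty, subdifferential [9, Propositions 2.1.2, 2.2.6, 2.2.7]. Hence $H$ is continuous, and $e\in Lx+\partial H(x)$ if and only if

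$$H(x)+(Lx\mid x)\le H(z)+(Lx\mid z)+(e\mid x-z),\qquad\forall\,z\in X.\tag{3}$$

**(b)** Every eigenvalue satisfies $-\lambda\le\lambda^2/\mu$. Expanding in eigenvectors, we get

$$-(Lx\mid x)\le\frac1\mu\|Lx\|^2,\qquad\forall\,x\in\operatorname{dom}L.\tag{4}$$

**(c)** If $\{x_n\}$ and $\{Lx_n\}$ are bounded, then along a subsequence $x_n\to x\in\operatorname{dom}L$ in norm and $Lx_n\to Lx$ weakly. In particular, $(Lx_n\mid x_n)\to(Lx\mid x)$ along that subsequence.

Indeed, for each $k$, the point $x_n$ lies within $\|Lx_n\|/k$ of the finite-dimensional span of the eigenvectors with $|\lambda|\le k$. So $\{x_n\}$ is precompact. The rest follows because $\{Lx_n\}$ has a weakly convergent subsequence and the graph of $L$, being a closed subspace, is weakly closed.

## 3. THE PALAIS-SMALE CONDITION

**DEFINITION 1.** *A sequence $\{x_n\}\subset\operatorname{dom}L$ with $f(x_n)\to c\in\mathbb R$ is a PS-sequence at level $c$ if $\rho(x_n)\to0$, and a weighted PS-sequence if $(1+\|x_n\|)\rho(x_n)\to0$. The (weighted) PS-condition at level $c$ requires each such sequence to have a convergent subsequence.*

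**THEOREM 1.** *Let (A₁)–(A₄) hold and let $H$ be convex. Then every sequence $\{x_n\}\subset\operatorname{dom}L$ with*

$$\inf_n f(x_n)>-\infty,\qquad\rho(x_n)\to0\tag{5}$$

*has a subsequence converging to a critical point of $f$. In particular, $f$ satisfies both the ordinary and the weighted PS-condition at every level, and the limit of a convergent PS-sequence, weighted or not, is critical.*

The proof turns on one choice of $z$ in (3).

**LEMMA 1.** *Under the same hypotheses, if $x\in\operatorname{dom}L$ and $z=-Lx/\mu$, then*

$$H(z)+(Lx\mid z)-\frac12(Lx\mid x)\le C-\varepsilon\|z\|^2.$$

PROOF. The second term equals $-\mu\|z\|^2$, and $-\frac12(Lx\mid x)\le\frac\mu2\|z\|^2$ by (4). Now add (2). ∎

PROOF OF THEOREM 1. Choose $e_n\in Lx_n+\partial H(x_n)$ with $e_n\to0$, so that (3) holds for each pair $(x_n,e_n)$.

*The point $z=-Lx_n/\mu$.* Call this point $z_n$. Subtracting $\frac12(Lx_n\mid x_n)$ from both sides of (3) and applying the lemma, we get

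$$f(x_n)\le C-\varepsilon\|z_n\|^2+\|e_n\|\,\|z_n\|+\|e_n\|\,\|x_n\|.$$

The left side is bounded below, and $\|e_n\|\,\|z_n\|\le\frac\varepsilon2\|z_n\|^2+\frac1{2\varepsilon}\|e_n\|^2$. Hence there is a constant $K$ such that

$$\|Lx_n\|^2\le K\bigl(1+\|e_n\|\,\|x_n\|\bigr),\qquad\forall\,n.\tag{6}$$

*The point $z=0$.* Suppose that $t_n=\|x_n\|\to\infty$ along a subsequence, and put $u_n=x_n/t_n$. By (6), $\|Lx_n\|^2/t_n\to0$, and so $Lu_n\to0$. By (c), we may assume that $u_n$ converges to a unit vector $u\in\operatorname{Ker}L$.

Fix $s>0$. For $t_n\ge s$, convexity, followed by (3) with $z=0$ and by (4), gives

$$H(su_n)-H(0)\le\frac{s}{t_n}\bigl(H(x_n)-H(0)\bigr)\le s\left(\frac{\|Lx_n\|^2}{\mu t_n}+\|e_n\|\right).$$

The right side tends to zero. Thus $H(su)\le H(0)$ for every $s>0$, contrary to (A₄).

*The limit.* It follows that $\{x_n\}$ is bounded, and by (6) so is $\{Lx_n\}$. Take a subsequence and its limit $x$ as in (c). Passing to the limit in (3) for each fixed $z$, we obtain (3) for $x$ with $e=0$. So $x$ is critical. ∎

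The theorem also yields [1, Proposition 1]. If the set where $f(x)\ge a$ and $(1+\|x\|)\rho(x)\le\delta$ were unbounded, it would contain a sequence that satisfies (5) and tends to infinity.

The lower bound in (5) cannot be dropped. Take $X=\mathbb R$, $Lx=-x$, $\mu=3/4$, and

$$H(x)=\max_{k=0,1,2,\dots}\left(3^k|x|-\tfrac34\,9^k\right).$$

Then $-3/4\le H(x)\le x^2/3$, so the hypotheses hold. At $x=3^k$ the $k$th term attains the maximum, whence $3^k\in\partial H(3^k)$. The points $3^k$ are therefore critical, with $f(3^k)=-9^k/4$.

## 4. EXISTENCE THEOREM

**THEOREM 2.** *If (A₁)–(A₄) hold and $H$ is convex, then $f$ has a critical point.*

We use the following standard optimality condition, a case of the sum rule for subdifferentials [10, Chapter I, Proposition 5.6]. If $N$ is a closed subspace and $x$ minimizes a continuous convex function $H$ on $x+N$, then $\partial H(x)$ meets $N^\perp$.

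PROOF. Let $N=\operatorname{Ker}L$. By (A₂), $\dim N<\infty$, and $L$ maps $N^\perp\cap\operatorname{dom}L$ onto $N^\perp$ with a bounded inverse. For $x\in\operatorname{dom}L$, set

$$g(x)=\inf_{z\in X}\{H(z)+(Lx\mid z)\},\qquad\psi(x)=g(x)-\frac12(Lx\mid x),$$

allowing the value $-\infty$. Up to sign, $\psi$ is Clarke's dual action. The function $g$ is concave, $\psi$ is invariant under translations by $N$, and Lemma 1 gives

$$\psi(x)\le C-\varepsilon\mu^{-2}\|Lx\|^2.\tag{7}$$

*Minimizing along the kernel.* For $p\in X$ and $v\in N$, convexity gives $H(p+v)\ge2H(v/2)-H(-p)$. So by (A₄), $H$ attains its minimum on each coset $p+N$. At a minimum point $x$ it has a subgradient in $N^\perp$, which we write as $-Lw$ with $w\in\operatorname{dom}L$. This means that

$$g(w)=H(x)+(Lw\mid x).\tag{8}$$

In particular, $\psi\not\equiv-\infty$, and $m=\sup\psi$ is finite by (7).

*Maximizing $\psi$.* Take $x_n\in N^\perp\cap\operatorname{dom}L$ with $\psi(x_n)\to m$. By (7), $\{Lx_n\}$ is bounded, and hence so is $\{x_n\}$. Pass to a subsequence with limit $x$ as in (c). For every $z$,

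$$m\le\lim_{n\to\infty}\left[H(z)+(Lx_n\mid z)-\tfrac12(Lx_n\mid x_n)\right]=H(z)+(Lx\mid z)-\tfrac12(Lx\mid x).$$

Thus $\psi(x)=m$. After a translation by an element of $N$, the point $x$ also minimizes $H$ on $x+N$, so (8) holds for some $w$.

*Criticality.* Put $h=w-x$. For $0<t<1$, concavity of $g$ and the inequality $\psi(x+th)\le\psi(x)$ give

$$t\bigl(g(w)-g(x)\bigr)\le g(x+th)-g(x)\le t(Lx\mid h)+\frac{t^2}2(Lh\mid h).$$

Divide by $t$ and let $t\to0$. By (8) and the symmetry of $L$,

$$g(x)\ge g(w)-(Lx\mid w-x)=H(x)+(Lx\mid x).$$

This is (3) with $e=0$, so $x$ is critical. ∎

## 5. RELAXING THE CONVEXITY HYPOTHESIS

Let $\operatorname{Lip}\varphi(x)$ denote the local Lipschitz constant of $\varphi$ at $x$. In [1, Theorem 5], a convex function is perturbed by a bounded $\varphi$ with $\operatorname{Lip}\varphi(x)=O(1/\|x\|)$. Since Theorem 1 needs no weight, compactness holds without this rate.

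**THEOREM 3.** *Let (A₁)–(A₄) hold and let $H$ be Lipschitz on every ball. Suppose that $H=\tilde H+\varphi$, where $\tilde H$ is convex, $\varphi$ is bounded and locally Lipschitz, and $\operatorname{Lip}\varphi(x)\to0$ as $\|x\|\to\infty$. Then the conclusions of Theorem 1 hold.*

We use three properties of generalized gradients of locally Lipschitz functions [9, Propositions 2.1.2, 2.1.5, 2.3.3]. Their elements are bounded in norm by the local Lipschitz constant, their graphs are sequentially norm-to-weak closed, and $\partial(\tilde H+\varphi)\subset\partial\tilde H+\partial\varphi$.

PROOF. Define $\tilde f$ and $\tilde\rho$ with $\tilde H$ in place of $H$. Since $\varphi$ is bounded, $\tilde H$ satisfies (A₃) and (A₄), and $f-\tilde f$ is bounded. Moreover, $\tilde\rho\le\rho+\operatorname{Lip}\varphi$.

Let $\{x_n\}$ satisfy (5). A subsequence tending to infinity would satisfy (5) for $\tilde f$ and $\tilde\rho$, which Theorem 1 excludes. So $\{x_n\}$ is bounded.

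Choose $y_n\in\partial H(x_n)$ with $Lx_n+y_n\to0$. As $H$ is Lipschitz on balls, $\{y_n\}$ is bounded, and hence so is $\{Lx_n\}$. By (c), along a subsequence $x_n\to x\in\operatorname{dom}L$ and $y_n\to-Lx$ weakly. Therefore $-Lx\in\partial H(x)$. ∎
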